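# Sharp Eigen-alignment Bounds for KRR on the Optimal Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the alignment of a target with the eigenfunctions of a kernel limits kernel ridge regression (KRR) on the best possible training set. Liu, Fokoue, Lange and Krutz bound the generalization error by a perturbation term containing inverse eigengaps, plus the error of an optimal sample, which they leave unestimated. We replace the first term by a smaller one without eigengaps, and we bound the second for every finite-trace kernel, every ridge $z\ge0$ and every square-integrable target. The squared alignment with an eigenvalue $\lambda$ receives the weight $\min\{t^2/\lambda^2,\,t/\lambda,\,m\}$, where $t$ is an effective ridge and $m$ an effective dimension. One random training set, drawn without seeing the target, attains this bound in expectation. For every alignment profile we give a matching lower bound, valid even for training sets chosen with full knowledge of the target. We also show that the Gaussian prediction for the test error can be too small by a power of $n$ on all training sets simultaneously.

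## 1 Introduction

This paper studies what eigen-alignment implies about generalization when nothing is assumed about the distribution of the eigenfunctions. Our starting point is Theorem 1 of Liu, Fokoue, Lange and Krutz [1]. They compare the KRR predictor with the predictor $f^*$ trained on an optimal sample for the target $f$, and obtain

$$
\mathcal E_{ge}\le \mathbb E_x\big(\mathfrak S(x)+|f^*(x)-f(x)|\big)^2 . \tag{1}
$$

The perturbation term $\mathfrak S$ is a sum of alignments multiplied by eigenvector estimation errors. It requires separated eigenvalues, and it does not vanish when the two samples coincide. The optimal-sample term $|f^*-f|$, called Term 3 in [1], is treated there as a fixed quantity.

We improve both terms. The eigengaps can be removed by a short resolvent calculation. Most of the paper concerns the optimal-sample term, which turns out to have three regimes. Top eigen-directions are learned at a quadratic rate. Intermediate directions can be amplified in inverse proportion to their eigenvalue. On trailing directions the amplification can be stopped at the effective dimension, and in general no earlier.

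### 1.1 Problem Setup

Let $\mu$ be a probability measure on $\mathcal X$, and let

$$
\mathrm k(x,x')=\sum_{i\ge1}\lambda_i\psi_i(x)\psi_i(x')\qquad\text{for all }x,x',
$$

where the $\psi_i$ are orthonormal in $L^2(\mu)$ and the $\lambda_i>0$ are summable. The RKHS $\mathbb H$ has norm $\|g\|_{\mathbb H}^2=\sum_i\langle g,\psi_i\rangle^2/\lambda_i$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm and the operator norm, and $|\cdot|$ for the Euclidean norm.

The target $f$ is any square-integrable function, and need not lie in $\mathbb H$. Its alignments are $a_i=\langle f,\psi_i\rangle$. We let $a_0$ be the norm of the part of $f$ orthogonal to all $\psi_i$, and set $\lambda_0=0$.

A training set $X=(x_1,\dots,x_n)$ may contain repetitions. As in [1], the labels $y_j=f(x_j)$ are noiseless. With $K_n$ the kernel matrix,

$$
\hat f=\sum_j\alpha_j\mathrm k(x_j,\cdot),\qquad \alpha=(K_n+zI)^{-1}y,\qquad \mathcal E_{ge}(X,f)=\|f-\hat f\|^2 .
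$$

For $z=0$ we use the pseudoinverse, and the empty set predicts zero. The error of the optimal sample is

$$
\mathcal E^*_n(f)=\inf\{\mathcal E_{ge}(X,f): X\text{ has at most }n\text{ points}\}.
$$

| Notation | Meaning |
|---|---|
| $t>0$ | effective ridge, a free parameter |
| $\mathcal N(t)=\sum_i\lambda_i/(\lambda_i+t)$ | effective dimension |
| $m$ | a positive integer with $m\ge\mathcal N(t)$ |
| $w(\lambda)=\min\{t^2/\lambda^2,\ t/\lambda,\ m\}$, $\ w(0)=m$ | weight of an eigen-direction |
| $\mathfrak B(f)=\sum_{i\ge0}a_i^2\,w(\lambda_i)$ | weighted alignment |

## 2 Main Results

### 2.1 Summary of Results and Contributions

Theorem 1 shows that whenever $n\ge 4m+8z/t$,

$$
\mathcal E_n^*(f)\le\min\{\|f\|^2,\ 324\,\mathfrak B(f)\}. \tag{2}
$$

For $z>0$, every training set of size $n$ therefore satisfies

$$
\sqrt{\mathcal E_{ge}}\le\|\mathfrak G\|+18\sqrt{\mathfrak B(f)},
$$

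where the perturbation term $\mathfrak G$ contains no eigengaps and is at most $\mathfrak S$ under the hypotheses of [1]. Up to a constant factor in the sample size, the smallest admissible $t$ is the signal capture threshold of [2], which solves $n=\mathcal N(t)+z/t$.

Theorem 2 shows that, for $n$ of order $m+z/t$, inequality (2) is optimal up to an absolute constant among all bounds that depend on $t,m,z$ and the alignment profile $\sum_i a_i^2\delta_{\lambda_i}$.

#### 2.1.1 Comparison to Previous Work

1. The best earlier bounds we know for well-chosen points and general kernels are those of [3, 4], on the unit ball of $\mathbb H$. At $z=0$ they give the weight $t/\lambda$, and superconvergence arguments [5, 6] upgrade it to $\min\{t^2/\lambda^2,t/\lambda\}$. The resulting bound is infinite for every $f\notin\mathbb H$. We cap the weight at $m$ while keeping the other two branches, for ordinary unweighted KRR with any ridge.
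2. The lower bounds of [7] choose the target after the training set. In Theorem 2 the target is fixed first, as the optimal sample of [1] requires, and its alignment profile is arbitrary.
3. The Gaussian formula of [2, 8, 9] gives trailing directions a bounded weight away from the interpolation peak. The experiments in [1] suggest that this is too optimistic. Proposition 3 proves that it can fail polynomially on every training set, even for a kernel with constant diagonal and polynomially bounded eigenvalues.

### 2.2 Eigen-characterization of the Error on a Fixed Sample

For a training set $X$ and $g\in\mathbb H$, put

$$
\|g\|_X^2=\|g\|_{\mathbb H}^2+z^{-1}\sum_jg(x_j)^2 .
$$

When $z=0$, the second term is $0$ if $g$ vanishes on $X$ and $\infty$ otherwise. The next statement is the superconvergence argument of [5, 6] in spectral form.

**Proposition 1.** *Suppose that $\|g\|^2\le\tau\|g\|_X^2$ for all $g\in\mathbb H$. Then every $g=\sum_ig_i\psi_i\in\mathbb H$ satisfies*

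$$
\mathcal E_{ge}(X,g)\le\sum_i\frac{2\tau^2g_i^2}{\lambda_i(\lambda_i+\tau)} .
$$

*Proof.* The residual $r=g-\hat g=\sum_ir_i\psi_i$ satisfies $r(x_j)=z\alpha_j$. Hence $\langle\hat g,r\rangle_{\mathbb H}=z|\alpha|^2$ and

$$
\|r\|_X^2=\langle g,r\rangle_{\mathbb H}=\sum_i g_ir_i/\lambda_i .
$$

By hypothesis, $\sum_ir_i^2(1/\lambda_i+1/\tau)\le2\|r\|_X^2$. Cauchy–Schwarz gives

$$
\|r\|_X^4\le2\|r\|_X^2\sum_i\frac{\tau g_i^2}{\lambda_i(\lambda_i+\tau)},
$$

and the claim follows from $\|r\|^2\le\tau\|r\|_X^2$. ∎

### 2.3 Reconstruction Error from a Random Subset

To control trailing directions, we will discard points that are nearly redundant. This section measures how well the remaining points reconstruct all the labels.

Let $A$ be a positive semidefinite $p\times p$ matrix and let $\kappa>0$. Draw $S\subseteq\{1,\dots,p\}$ from the determinantal law

$$
\Pr(S)=\kappa^{-|S|}\det A_S\,/\det(I+A/\kappa), \tag{3}
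$$

where $A_S$ is the principal submatrix. For $v\in\mathbb R^p$ define

$$
C_S=A-A_{\cdot S}A_S^{-1}A_{S\cdot},\qquad H_S=v_S^\top A_S^{-1}v_S,\qquad r_S=v-A_{\cdot S}A_S^{-1}v_S .
$$

The first two bounds below are known [10, 11]. The third is a regularized counterpart of the volume sampling bound of [12].

**Lemma 1.** *We have $\mathbb E\operatorname{Tr}C_S\le\kappa p$, $\ \mathbb EH_S\le|v|^2/\kappa$, and $\mathbb E|r_S|^2\le p|v|^2$.*

*Proof.* Assume first that $A$ is invertible. Both $(C_S)_{jj}$ and $r_S(j)$ vanish for $j\in S$. For $j\notin S$, the Schur complement formulas give

$$
\Pr(S)\,(C_S)_{jj}=\kappa\Pr(S\cup\{j\}),\qquad r_S(j)^2=(C_S)_{jj}\,(H_{S\cup\{j\}}-H_S).
$$

Summing over $S$ and $j\notin S$, and using $H_S\ge0$, we obtain

$$
\mathbb E\operatorname{Tr}C_S=\kappa\,\mathbb E|S|,\qquad \mathbb E|r_S|^2\le\kappa\,\mathbb E\big[|S|H_S\big].
$$

Differentiate the identity

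$$
\sum_S\kappa^{-|S|}\det(A+\varepsilon vv^\top)_S=\det\big(I+(A+\varepsilon vv^\top)/\kappa\big)
$$

at $\varepsilon=0$. This gives $\mathbb EH_S=v^\top(A+\kappa I)^{-1}v\le|v|^2/\kappa$. Since $|S|\le p$, all three bounds follow.

If $A$ is singular, apply the result to $A+\varepsilon I$, drop the nonnegative terms with $\det A_S=0$, and let $\varepsilon\to0$. ∎

### 2.4 Generalization Bounds

We treat the two terms of (1) in turn.

#### The upper bound of the perturbation term

Let $z>0$. Let $X$ be a training set of size $n$, with labels $y$ and kernel vector $\mathbf k=(\mathrm k(x,x_j))_j$ at a test point $x$. Let $K_n^*,y^*,\mathbf k^*,f^*$ belong to any reference sample of at most $n$ points. If it has fewer than $n$, we pad its matrix and vectors with zeros, which does not change $f^*$.

Write $(d_i,u_i)$ and $(d_i^*,u_i^*)$ for the eigenpairs of $K_n$ and $K_n^*$, in decreasing order. Put $P_i=u_i^{*\top}y^*$ and $b=(K_n+zI)^{-1}\mathbf k$, and let $\Delta K,\Delta y,\Delta\mathbf k$ be the unstarred quantities minus the starred ones. Define

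$$
\mathfrak G(x)=|b^\top\Delta y|+\sum_{i=1}^n|P_i|\,\frac{|(\Delta\mathbf k-\Delta K\,b)^\top u_i^*|}{d_i^*+z}.
$$

The corresponding term of [1] is

$$
\mathfrak S(x)=C\sum_{i=1}^n|P_i|\Big(\sum_{l\ne i}\frac{2\|\Delta K\|}{|d_i^*-d_l^*|}+1-\Theta_i+\frac{\|\Delta K\|+2+\sqrt{2-2\Theta_i}}{d_i^*+z}\Big).
$$

Here $C=\max\{\max_l|b^\top u_l|,\ |\mathbf k|,\ |\mathbf k^*|\}$, and $\Theta_i\le|u_i^\top u_i^*|$ is a Davis–Kahan lower bound. That paper uses one label vector for both samples, so $\Delta y=0$. Its separation hypothesis implies

$$
|d_l-d_i^*|>\tfrac12|d_l^*-d_i^*|>0\qquad(l\ne i). \tag{4}
$$

**Proposition 2.** *We always have $|\hat f(x)-f^*(x)|\le\mathfrak G(x)$. If $\Delta y=0$ and (4) holds, then $\mathfrak G(x)\le\mathfrak S(x)$.*

*Proof.* Let $\alpha^*=(K_n^*+zI)^{-1}y^*$. Since $y^*=(K_n+zI-\Delta K)\alpha^*$,

$$
\hat f(x)-f^*(x)=b^\top y-\mathbf k^{*\top}\alpha^*=b^\top\Delta y+(\Delta\mathbf k-\Delta K\,b)^\top\alpha^* .
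$$

Expanding $\alpha^*$ in the basis $(u_i^*)$ proves the first claim.

For the second, choose signs so that $u_i^\top u_i^*\ge0$, and put $b_l=b^\top u_l$. Then

$$
\begin{aligned}
\frac{(\Delta\mathbf k-\Delta K\,b)^\top u_i^*}{d_i^*+z}&=b^\top u_i^*-\frac{\mathbf k^{*\top}u_i^*}{d_i^*+z}\\
&=\sum_{l\ne i}b_l\,u_l^\top u_i^*+b_i(u_i^\top u_i^*-1)+\frac{\mathbf k^\top u_i-\mathbf k^{*\top}u_i^*-b_i(d_i-d_i^*)}{d_i^*+z}.
\end{aligned}
$$

The identity $(d_l-d_i^*)u_l^\top u_i^*=u_l^\top\Delta K u_i^*$ and (4) give $|u_l^\top u_i^*|\le2\|\Delta K\|/|d_l^*-d_i^*|$. Weyl's inequality gives $|d_i-d_i^*|\le\|\Delta K\|$. Each of the three terms is therefore bounded in absolute value by its counterpart in $\mathfrak S$. ∎

**Remark 1.** Proposition 2 implies (1), and $\mathfrak G$ vanishes when the two samples agree. In contrast, $\mathfrak S\ge2|\mathbf k^*|\sum_i|P_i|/(d_i^*+z)\ge2|f^*(x)|$. The right side of (1) is thus never below $\|f\|^2$, the error of the zero predictor.

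#### The upper bound of the optimal-sample term

We build a training set in two stages. The first produces a weighted pool of $4m$ points. It uses the lower barrier of Batson, Spielman and Srivastava [13], randomized as by Chkifa and Dolbeault [14].

**Lemma 2.** *Let $p=4m$. There are random points $x_1,\dots,x_p$ and weights $0<\omega_j\le2/m$ such that every realization satisfies*

$$
\|g\|^2\le t\|g\|_{\mathbb H}^2+\sum_j\omega_jg(x_j)^2\qquad\text{for all }g\in\mathbb H, \tag{5}
$$

*and every square-integrable function $h$ satisfies*

$$
\mathbb E\sum_j\omega_jh(x_j)^2\le8\|h\|^2. \tag{6}
$$

*Proof.* Let $\phi(x)=(\sqrt{\lambda_i}\psi_i(x))_i\in\ell^2$, so that $\int\phi\phi^\top d\mu=\Lambda:=\operatorname{diag}(\lambda_i)$. Put $\delta=1/(2tm)$. We maintain a positive, boundedly invertible operator $M$ for which $P=\Lambda^{1/2}M^{-1}\Lambda^{1/2}$ has trace at most $tm$. Initially $M=I+\Lambda/t$, and $\operatorname{Tr}P=t\mathcal N(t)$.

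Since $\delta\|P\|\le1/2$, we have $M-\delta\Lambda\succeq M/2$. Set

$$
R=(M-\delta\Lambda)^{-1},\qquad Q=\Lambda^{1/2}R\Lambda^{1/2}=P(I-\delta P)^{-1},\qquad \Gamma=\operatorname{Tr}Q-\operatorname{Tr}P .
$$

The operators $P$ and $Q$ commute and $Q=P+\delta PQ$, so $\Gamma=\delta\operatorname{Tr}(PQ)>0$. By Cauchy–Schwarz,

$$
\Gamma^2\le\delta^2\operatorname{Tr}P\,\operatorname{Tr}(PQ^2)\le\delta\operatorname{Tr}(PQ^2).
$$

Hence $\operatorname{Tr}Q^2=\operatorname{Tr}(PQ)+\delta\operatorname{Tr}(PQ^2)\ge\Gamma/\delta+\Gamma^2$. The function

$$
L(x)=\phi(x)^\top R\Lambda R\,\phi(x)/\Gamma-\phi(x)^\top R\,\phi(x)
$$

therefore satisfies

$$
\int L\,d\mu=\operatorname{Tr}Q^2/\Gamma-\operatorname{Tr}Q\ge1/\delta-\operatorname{Tr}P\ge tm .
$$

It follows that $Z=\int L\,\mathbf 1\{L\ge tm/2\}\,d\mu\ge tm/2$.

Draw the next point $x$ with density $L\,\mathbf 1\{L\ge tm/2\}/Z$, and give it the weight $\omega=t/L(x)\le2/m$. Replace $M$ by

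$$
M-\delta\Lambda+\phi(x)\phi(x)^\top/L(x).
$$

By the Sherman–Morrison formula, the new trace is $\operatorname{Tr}Q-\Gamma=\operatorname{Tr}P$, so the procedure can continue.

The conditional mean of $\omega h(x)^2$ is at most $t\|h\|^2/Z\le2\|h\|^2/m$. Summing over the $4m$ steps proves (6). At the end,

$$
M=I-\Lambda/t+t^{-1}\sum_j\omega_j\phi(x_j)\phi(x_j)^\top\succeq0,
$$

which is (5). ∎

The second stage thins the pool. Let $K_p$ be its kernel matrix and $\Omega=\operatorname{diag}(\omega_j)$, and set

$$
q=\Big\lfloor\frac{2z}{tm}\Big\rfloor+1,\qquad z'=\frac zq,\qquad A=\Omega^{1/2}(K_p+z'I)\,\Omega^{1/2},\qquad\kappa=\frac t{2p}.
$$

Draw $S$ from (3), conditioned on $\operatorname{Tr}C_S\le t$. By Lemma 1 and Markov's inequality, this event has probability at least $1/2$. Let $X^\circ$ consist of $q$ copies of $x_j$ for each $j\in S$.

The set $X^\circ$ has at most $pq\le4m+8z/t$ points, and its law does not depend on the target. KRR on $X^\circ$ with ridge $z$ equals KRR on $(x_j)_{j\in S}$ with ridge $z'$. The weights are used only for selection and analysis, and they satisfy

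$$
z'\omega_j\le t. \tag{7}
$$

The order of the stages matters. Determinantal sampling from all of $\mathcal X$ at the fine scale $\kappa$ could return about $m^2$ points, whereas inside the pool it returns at most $4m$.

**Lemma 3.** *Every realization of $X^\circ$ satisfies $\|g\|^2\le2t\|g\|_{X^\circ}^2$ for all $g\in\mathbb H$.*

*Proof.* Define $T:\mathbb H\oplus\mathbb R^p\to\mathbb R^p$ by $T(g,e)_j=\sqrt{\omega_j}\,(g(x_j)+\sqrt{z'}e_j)$. Then $TT^*=A$ and $C_S=T\Pi T^*$, where $\Pi$ is the orthogonal projection onto the vectors whose image vanishes on $S$.

We may assume $\|g\|_{X^\circ}<\infty$. Take $e_j=-g(x_j)/\sqrt{z'}$ on $S$ and $e_j=0$ elsewhere, or $e=0$ if $z=0$. Then $(g,e)$ lies in the range of $\Pi$ and has squared norm $\|g\|_{X^\circ}^2$. Hence

$$
\sum_{j\notin S}\omega_jg(x_j)^2\le\|C_S\|\,\|g\|_{X^\circ}^2\le t\|g\|_{X^\circ}^2 .
$$

By (7), also $t\|g\|_{\mathbb H}^2+\sum_{j\in S}\omega_jg(x_j)^2\le t\|g\|_{X^\circ}^2$. Insert both bounds in (5). ∎

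**Lemma 4.** *Every square-integrable $h$ satisfies $\mathbb E\,\mathcal E_{ge}(X^\circ,h)\le313\,m\|h\|^2$.*

*Proof.* Use Lemma 1 with $v_j=\sqrt{\omega_j}\,h(x_j)$. Write the predictor as $\hat h=\sum_{j\in S}\alpha_j\mathrm k(x_j,\cdot)$. Then $H_S=\|\hat h\|_{\mathbb H}^2+z'|\alpha|^2$.

For $j\in S$ we have $(h-\hat h)(x_j)=z'\alpha_j$. For $j\notin S$ we have $\sqrt{\omega_j}\,(h-\hat h)(x_j)=r_S(j)$. By (7),

$$
t\|\hat h\|_{\mathbb H}^2+\sum_{j=1}^p\omega_j(h-\hat h)(x_j)^2\le tH_S+|r_S|^2 .
$$

Applying (5) to $\hat h$ and using the triangle inequality, we get

$$
\|\hat h\|\le(tH_S+|r_S|^2)^{1/2}+|v| .
$$

The conditioning at most doubles the expectations in Lemma 1. Given the pool, $tH_S+|r_S|^2$ therefore has mean at most $2(t/\kappa+p)|v|^2=24m|v|^2$. By (6), $\mathbb E|v|^2\le8\|h\|^2$. Minkowski's inequality now gives

$$
\big(\mathbb E\|h-\hat h\|^2\big)^{1/2}\le\big(1+\sqrt{192m}+\sqrt8\big)\|h\|\le\sqrt{313m}\,\|h\|. \qquad ∎
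$$

These estimates combine into the main theorem.

**Theorem 1.** *Let $z\ge0$ and $t>0$. Let $m\ge\mathcal N(t)$ be a positive integer, and let $n\ge4m+8z/t$.*

*(a) There is a random training set $X^\circ$ of at most $n$ points, whose law does not depend on the target, such that every square-integrable $f$ satisfies*

$$
\mathbb E\,\mathcal E_{ge}(X^\circ,f)\le324\sum_{i\ge0}a_i^2\min\Big\{\frac{t^2}{\lambda_i^2},\ \frac t{\lambda_i},\ m\Big\}.
$$

*In particular, some sample $X^*$ of at most $n$ points has $\mathcal E_{ge}(X^*,f)\le\min\{\|f\|^2,324\,\mathfrak B(f)\}$.*

*(b) Let $z>0$, and define $\mathfrak G$ relative to any such $X^*$, for instance an optimal sample. Then every training set $X$ of size $n$ satisfies*

$$
\sqrt{\mathcal E_{ge}(X,f)}\le\|\mathfrak G\|+\min\big\{\|f\|,\ 18\sqrt{\mathfrak B(f)}\big\}.
$$

*Proof.* Let $g=\sum_{\lambda_i\ge t/m}a_i\psi_i$, which is a finite sum, and let $h=f-g$. Then $\mathfrak B(f)=\mathfrak B(g)+\mathfrak B(h)$ and $\mathfrak B(h)=m\|h\|^2$.

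Lemma 3 and Proposition 1 with $\tau=2t$ give $\mathcal E_{ge}(X^\circ,g)\le8\mathfrak B(g)$. Lemma 4 gives $\mathbb E\,\mathcal E_{ge}(X^\circ,h)\le313\mathfrak B(h)$. Since KRR is linear in the target,

$$
\mathbb E\,\mathcal E_{ge}(X^\circ,f)\le\Big(\sqrt{8\mathfrak B(g)}+\sqrt{313\mathfrak B(h)}\Big)^2\le321\,\mathfrak B(f).
$$

Some realization does at least as well as the mean, and the empty sample has error $\|f\|^2$. This proves (a). Part (b) follows from Proposition 2 and the triangle inequality. ∎

**Remark 2.** Taking $\mu$ uniform on a dataset gives the setting of the experiments in [1]. The $\lambda_i$ and $a_i$ are then the eigenvalues and alignments of the normalized kernel matrix, and $\mathfrak B(f)$ can be computed from the data.

### 2.5 Optimality for Every Alignment Profile

We now show that no branch of $w$ can be lowered. The construction has three ingredients:

- A simplex with $p$ vertices concentrates the residual on one vertex, multiplying the squared error by $p$. This is the extremal example for volume sampling [12].
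- Many small eigenvalues act as noise on that vertex, in the spirit of [7].
- A small rotation couples all the simplices, so that a sample cannot avoid the amplification by ignoring one of them.

**Theorem 2.** *Let $\mathrm k,f,t,m,z$ be as above, with $a_0=0$. Let $\gamma\ge1$ and $1\le n\le\gamma(m+z/t)$. There are a kernel $\mathrm k'$ on a countable probability space and a target $f'$ with the following properties.*

1. *The eigenvalues of $\mathrm k'$ are the $\lambda_i$ and finitely many others. Its effective dimension at $t$ is at most $5m$.*
2. *The target $f'$ has alignment $a_i$ with the eigenfunction of $\lambda_i$, and alignment zero with the added eigenfunctions.*
3. *Every training set $X$ of at most $n$ points satisfies*

$$
\mathcal E_{ge}(X,f')\ge10^{-4}\gamma^{-2}\min\{\|f\|^2,\ \mathfrak B(f)\}.
$$

*Proof.* Assume $f\ne0$.

**Step 1: grouping the eigenvalues.** Choose a finite set of indices with $a_i\ne0$ that carries at least half of $\|f\|^2$ and at least half of $\mathfrak B(f)$. Split it into groups $G$, each with a level $\bar\lambda$ and an integer $p$.

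- The indices with $\lambda_i\le t/m$ form one group, with $\bar\lambda=t/m$ and $p=m$.
- The others are grouped by $\bar\lambda/2<\lambda_i\le\bar\lambda$, where $\bar\lambda\in t\cdot2^{\mathbb Z}$, and have $p=\max\{1,t/\bar\lambda\}$.

Discard empty groups. Then $p\le m$ and $\sum_G(p-1)\le3m$. Put

$$
a_G=\Big(\sum_{i\in G}a_i^2\Big)^{1/2},\qquad \mathfrak B_G=\sum_{i\in G}a_i^2w(\lambda_i),\qquad\pi_G=\mathfrak B_G\Big/\sum_{G'}\mathfrak B_{G'} .
$$

If $\bar\lambda\le t$, then $p\bar\lambda=t$ and $w(\lambda_i)\le2p$. Otherwise $p=1$ and $w(\lambda_i)\le4t^2/\bar\lambda^2$. In both cases

$$
\mathfrak B_G\le16\,a_G^2\,\frac{p\,t^2}{(t+p\bar\lambda)^2}. \tag{8}
$$

**Step 2: the kernel.** Put $\sigma=(tm+z)/(4n)$, so that $\sigma\ge t/(4\gamma)$. Each group receives a block consisting of $p-1$ *ordinary* points, $|G|-1$ *side* points, and a *cloud* of $J=2n$ points.

Each cloud point has mass $\pi_G/(2J)$. Ordinary and side points have mass $\delta>0$, chosen so that $zm\delta\le\sigma/2$ and their total mass is below $1/2$.

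Each index omitted in Step 1 receives its own atom, whose normalized indicator is its eigenfunction. Any remaining mass goes to a point where the kernel and target vanish. These extra points do not affect predictions on the blocks, so we ignore them.

On the blocks we represent a function $g$ by the vector $(\sqrt{\mu(x)}g(x))_x$, which makes the $L^2$ norm Euclidean. The $p$ *vertices* of a block are the coordinate vectors of its ordinary points and the normalized indicator $c$ of its cloud. Let $e$ be their sum divided by $\sqrt p$.

The block splits into three orthogonal subspaces, on which we define a positive definite matrix $K_0$.

- Let $E$ be the span of $e$ and the side coordinates. On $E$, the matrix $K_0$ has eigenvalues $(\lambda_i)_{i\in G}$, with orthonormal eigenvectors $\psi_i'$ chosen so that $\sum_{i\in G}a_i\psi_i'=a_Ge$.
- On the cloud vectors orthogonal to $c$, it is $\pi_Gtm/J$ times the identity.
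- Let $U_G$ be the orthogonal complement of $e$ in the span of the vertices. On $U_G$ it is the identity.

Let $U=\bigoplus_GU_G$, with orthogonal projection $\Pi_U$, and let $y_0=\bigoplus_Ga_Ge$. For a skew-symmetric matrix $\Xi$ chosen below, define the kernel operator and target by

$$
O=\exp(\varepsilon\Xi),\qquad K_\varepsilon=O(K_0+\varepsilon^{-2}\Pi_U)O^\top,\qquad y_\varepsilon=Oy_0 .
$$

Thus $\mathrm k'(x,x')=(K_\varepsilon)_{xx'}/\sqrt{\mu(x)\mu(x')}$. The space $U$ adds at most $3m$ to the effective dimension. The cloud eigenvalues sum to at most $tm$, so they add at most $m$. Properties 1 and 2 therefore hold for every $\varepsilon>0$.

**Step 3: the limit equations.** Fix a training set with support $S$ and multiplicities $n_x$. Put $D_x=z\mu(x)/n_x$ for $x\in S$. In our coordinates KRR predicts $K_\varepsilon\alpha_\varepsilon$, where $\alpha_\varepsilon$ is supported on $S$ and $y_\varepsilon-K_\varepsilon\alpha_\varepsilon=D\alpha_\varepsilon$ on $S$. Since $K_\varepsilon\succeq\lambda_{\min}(K_0)I$, the vectors $\alpha_\varepsilon$ are bounded.

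We will bound from below the lower limit of the error as $\varepsilon\to0$, and we may assume it is finite. Along a sequence attaining it, the predictions are bounded, and hence so is $u_\varepsilon=\varepsilon^{-2}\Pi_UO^\top\alpha_\varepsilon$. Pass to a subsequence on which $(\alpha_\varepsilon,u_\varepsilon)\to(\alpha,u)$. The error tends to $|r|^2$, where

$$
\operatorname{supp}\alpha\subseteq S,\quad\alpha\perp U,\quad u\in U,\quad r=y_0-K_0\alpha-u,\quad r=D\alpha\ \text{ on }S. \tag{9}
$$

These equations do not involve $\Xi$. They determine $\alpha$ uniquely, because the difference $\alpha'$ of two solutions satisfies $\alpha'^\top(K_0+D)\alpha'=0$.

Call the training set *deficient* if some nonzero $u'\in U$ vanishes on $S$, and fix one such $u'$ for each deficient set. If $\alpha\ne0$, then $\alpha$ and $u'$ are nonzero and have disjoint supports. So $\Xi\mapsto\alpha^\top\Xi u'$ is a nonzero linear form on skew-symmetric matrices. The blocks admit only finitely many training sets of size at most $n$, and we choose $\Xi$ so that none of these forms vanishes.

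**Step 4: deficient training sets.** Since $\alpha_\varepsilon^\top u'=0$,

$$
\varepsilon^2u_\varepsilon^\top u'=\alpha_\varepsilon^\top Ou'=\varepsilon\,\alpha_\varepsilon^\top\Xi u'+o(\varepsilon).
$$

Hence $\alpha^\top\Xi u'=0$, and the choice of $\Xi$ forces $\alpha=0$. As $y_0\perp U$, we conclude that $|r|^2\ge|y_0|^2\ge\|f\|^2/2$.

**Step 5: the other training sets.** In each block, at most one vertex has support disjoint from $S$. Otherwise the difference of two such vertices would make the set deficient.

Let $n_G$ be the number of samples in the cloud of $G$, and call the block *light* if $n_G\le2\pi_Gn$. The light blocks have $\sum\pi_G\ge1/2$. Equations (9) decouple across blocks, so we restrict them to one light block.

Put $\eta=\alpha^\top e$. Since $\alpha\perp U_G$, the inner product of $\alpha$ with every vertex is $\eta/\sqrt p$. Pairing (9) with $\alpha$ gives

$$
a_G\eta=\alpha^\top(K_0+D)\alpha\ge0. \tag{10}
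$$

Suppose first that $\eta=0$. Then $\alpha=0$, so $r$ lies in the span of the vertices and vanishes on $S$. It is therefore a multiple of a single vertex. Since $r^\top e=a_G$, we get $|r|^2=pa_G^2$.

Suppose now that $\eta>0$. Then $S$ meets the support of every vertex. Let $\alpha_E$ be the projection of $\alpha$ onto $E$, and put

$$
\xi=e^\top K_0\alpha_E,\qquad\rho=r^\top e=a_G-\xi .
$$

At a sampled side point, (9) reads $(K_0\alpha_E)_x=-D_x\alpha_x$. Hence

$$
\alpha_E^\top K_0\alpha_E+\sum_{\text{side}}D_x\alpha_x^2=\eta\xi. \tag{11}
$$

Cauchy–Schwarz gives $\xi^2\le\bar\lambda\,\alpha_E^\top K_0\alpha_E\le\bar\lambda\eta\xi$, so $0\le\xi\le\bar\lambda\eta$.

The entries of $\alpha$ on the cloud sum to $\eta\sqrt{J/p}$. By Cauchy–Schwarz, both $\sum_{\text{cloud}}\alpha_x^2$ and $\sum_{\text{cloud}\cap S}\alpha_x^2/n_x$ are at least $J\eta^2/(pn_G)$. Subtract (11) from (10) and keep only the cloud terms. Using $J\ge2n_G$, we find

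$$
\begin{aligned}
\eta\rho&\ge\frac{\pi_Gtm}J\Big(\sum_{\text{cloud}}\alpha_x^2-\frac{\eta^2}p\Big)+\frac{z\pi_G}{2J}\sum_{\text{cloud}\cap S}\frac{\alpha_x^2}{n_x}\\
&\ge\frac{\pi_G(tm+z)}{2n_G}\cdot\frac{\eta^2}p\ \ge\ \frac{\sigma\eta^2}p .
\end{aligned}
$$

Thus $\rho\ge\sigma\eta/p\ge\sigma(a_G-\rho)/(p\bar\lambda)$, which gives

$$
\rho\ge\frac{a_G\,\sigma}{\sigma+p\bar\lambda}\ge\frac{a_G\,t}{4\gamma(t+p\bar\lambda)} .
$$

At an ordinary point, $r_x=D_x\eta/\sqrt p\le z\delta\sqrt p\,\rho/\sigma$. By the choice of $\delta$, these entries sum to at most $\sqrt p\,\rho/2$. The inner products of $r$ with all $p$ vertices sum to $\sqrt p\,\rho$. Hence $r^\top c\ge\sqrt p\,\rho/2$ and $|r|^2\ge p\rho^2/4$.

In both cases, (8) shows that the block contributes at least $\mathfrak B_G/(1024\gamma^2)$. The light blocks together contribute at least $\mathfrak B(f)/(4096\gamma^2)$.

Steps 4 and 5 bound the lower limit of the error for each of the finitely many training sets. One sufficiently small $\varepsilon$ therefore gives property 3 for all of them. ∎

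**Remark 3.** Take $n=\lceil20m+8z/t\rceil$ and $\gamma=21$. Theorem 1 then applies to $\mathrm k'$ with $5m$ in place of $m$. So $\mathcal E_n^*(f')$ lies between two absolute multiples of $\min\{\|f\|^2,\mathfrak B(f)\}$. If $f\in\mathbb H$, then $f'$ has the same RKHS norm, and the lower bound lies within the setting of [1].

### 2.6 Polynomial Decay and the Gaussian Formula

**Corollary 1.** *Suppose that $\lambda_j\le j^{-\beta}$ with $\beta>1$, that $a_0=0$, and that $\sum_ia_i^2\lambda_i^{-s}\le1$ with $0<s\le2$. For $n\ge8$ and $0\le z\le n$,*

$$
\mathcal E_n^*(f)\le C_\beta\,\big(n^{-\beta}+z/n\big)^{\,s-(1-s)_+/\beta}.
$$

*The same bound holds in expectation for a random sample that does not depend on $f$ or $s$.*

*Proof.* We have $\mathcal N(t)\le\int_0^\infty(1+tx^\beta)^{-1}dx=c_\beta t^{-1/\beta}$. Take $m=\lceil c_\beta t^{-1/\beta}\rceil$ and $t=C(n^{-\beta}+z/n)$, with $C=C(\beta)$ large enough that $4m+8z/t\le n$.

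For $1\le s\le2$ we have $w(\lambda)\le(t/\lambda)^s$. For $s<1$ we have $w(\lambda)\le(t/\lambda)^sm^{1-s}$. Now apply Theorem 1(a). ∎

Kernel interpolation on suitable points therefore converges for every $s>1/(\beta+1)$, with no assumption on the eigenfunctions. The space $\mathbb H$ corresponds to $s=1$.

For $s<1$ the corollary loses a power of $n$ relative to $n^{-\beta s}$. Some polynomial loss is unavoidable.

**Proposition 3.** *Let $z=0$, $\beta>1$ and $0<s<1$, and put $\nu=\beta s/(4+\beta s-s)$. For every large $n$ there are a kernel with constant diagonal and $\lambda_j\le j^{-\beta}$, and a target with $a_0=0$ and $\sum_ia_i^2\lambda_i^{-s}=2$, such that*

$$
\mathcal E_n^*(f)\ge c_{\beta,s}\,n^{-\beta s+\nu(1-s)} .
$$

*Proof.* Use one block from Theorem 2, with $p=\lfloor n^\nu\rfloor$ vertices, a cloud of $2n$ points and no side points. Let $K$ have eigenvalue $p^{-\beta}$ on $U$, eigenvalue $\theta=(3n)^{-\beta}$ on the cloud vectors orthogonal to $c$, and eigenvalue $\lambda=\theta/p$ on $e$. Since $\nu<1$, the eigenvalues satisfy $\lambda_j\le j^{-\beta}$.

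At $z=0$ the masses do not enter the equations in our coordinates. We take $\mu(x)=K_{xx}/\operatorname{Tr}K$, which makes the diagonal of the kernel constant.

Let $v\in U$ be the unit vector that vanishes on the cloud and is proportional to $(i-p/2)_{i=1}^{p-1}$ on the ordinary points. Its entries there differ pairwise by at least $p^{-3/2}$. The target is

$$
y=\lambda^{s/2}e+p^{-\beta s/2}v .
$$

For a sample with support $S$, the residual $r$ vanishes on $S$, and $K^{-1}(y-r)$ is supported on $S$.

If two ordinary points are unsampled, their predictions agree, because swapping them preserves $K$ and the data. Then $|r|^2\ge p^{-\beta s-3}/2$.

Otherwise at most one ordinary point is unsampled, so $|e^\top r|\le\sqrt{2/p}\,|r|$. Let $c'$ be the multiple of the indicator of the unsampled cloud points for which $c'^\top c=1$. At least half the cloud is unsampled, so $|c'|^2\le2$. Since $K^{-1}$ has norm at most $1/\theta$ on $e^\perp$,

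$$
\frac{\lambda^{s/2-1}}{\sqrt p}=c'^\top K^{-1}y=c'^\top K^{-1}r\le\frac{|e^\top r|}{\lambda\sqrt p}+\frac{\sqrt2\,|r|}\theta\le\frac{2\sqrt2\,|r|}\theta .
$$

Hence $|r|^2\ge\theta^sp^{1-s}/8$. By the choice of $\nu$, both lower bounds have the stated order. ∎

**Remark 4.** The Gaussian formula [2, 8, 9] predicts the error

$$
\frac{\sum_ia_i^2\,\kappa_n^2/(\lambda_i+\kappa_n)^2}{1-n^{-1}\sum_i\lambda_i^2/(\lambda_i+\kappa_n)^2},\qquad\text{where }\ \mathcal N(\kappa_n)+z/\kappa_n=n .
$$

In Proposition 3, $\kappa_n/\theta\to1$ and the denominator tends to $1/2$, so the prediction is $O(n^{-\beta s})$. The true error exceeds it by a power of $n$ on every training set.

## 3 Related Work

Alignment formulas for the test error were developed in [2, 8, 9]. Misiakiewicz and Saeed [15] justify them non-asymptotically under concentration assumptions on the eigenfunctions. Mourtada and Rosasco [16] treat i.i.d. samples and targets in $\mathbb H$, assuming only $\mathrm k(x,x)\le R^2$. Their bias bound has the weight $(1+R^2/z)^2\,t/(\lambda+t)$ with $t=z/n$. It can be smaller than ours on trailing directions when $z$ is comparable to $R^2$. However, it is only linear in $t/\lambda$ on top directions, and it diverges as $z\to0$.

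For selected points, Dolbeault, Krieg and Ullrich [3] obtained the optimal order on the unit ball of $\mathbb H$. Chkifa, Dolbeault, Krieg and Ullrich [4] made this constructive and reduced the constants. Interpolation of targets in $\mathbb H$ has also been analyzed under volume sampling [17] and, with a logarithmic loss, under randomly pivoted Cholesky [18]. Narcowich, Ward and Wendland [19] reach targets outside $\mathbb H$ for Sobolev kernels on well-separated points.

Dereziński and Warmuth [12] proved the factor $m+1$ for interpolation in an $m$-dimensional space. Our third branch extends this behavior to infinite-rank kernels without sacrificing the first two. Weighted least squares achieves a bounded trailing weight [14], so the amplification in Theorem 2 is a property of ordinary KRR. Hanneke, Moran, Shlimovich and Yehudayoff [20] study optimal training subsets for several finite-dimensional learning rules.

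Using the resolvent identity to obtain gap-free stability, as in Proposition 2, is standard; see Cortes, Mohri and Talwalkar [21].

## 4 Discussion: Limitations and Comparison

Theorem 2 adds eigenvalues with which the target is not aligned. It establishes optimality given the alignment profile and the effective dimension, but not for each complete spectrum. In particular, under polynomial decay with $s<1$, the exact exponent between Corollary 1 and Proposition 3 remains open.

Our optimal sample has at most $n$ points, whereas that of [1] has exactly $n$. Proposition 2 covers both conventions. For $f\in\mathbb H$, so does the bound with weight $\min\{t^2/\lambda^2,t/\lambda\}$, because Lemma 3 remains true when points are added. Our proof of the cap $m$ uses the freedom to discard points.

As in [1], the labels are noiseless, and a given training set is judged by its distance from a reference sample. We do not claim that this distance is small for i.i.d. data. The numerical constants have not been optimized.

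## 5 Conclusion

The generalization bound of [1] holds with a smaller perturbation term that needs no eigengaps. Its optimal-sample term is controlled by the squared alignments with weights $\min\{t^2/\lambda^2,t/\lambda,m\}$. Together with the trivial bound $\|f\|^2$, this gives the worst-case order for every alignment profile. Alignment with top eigenfunctions guarantees that a good training set exists, while alignment with trailing ones can cause an amplification that no choice of training set removes.

## References

1. Y. Liu, E. Fokoue, R. Lange, D. Krutz. On kernel eigen-alignments of KRR: reconstruction and generalization. arXiv:2605.15240, 2026.
2. A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Kernel alignment risk estimator: risk prediction from training data. NeurIPS, 2020.
3. M. Dolbeault, D. Krieg, M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. Appl. Comput. Harmon. Anal., 2023.
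4. A. Chkifa, M. Dolbeault, D. Krieg, M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.
5. R. Schaback. Superconvergence of kernel-based interpolation. J. Approx. Theory, 2018.
6. T. Karvonen, G. Santin, T. Wenzel. General superconvergence for kernel-based approximation. Preprint, 2025.
7. A. Hinrichs, D. Krieg, E. Novak, J. Vybíral. Lower bounds for integration and recovery in $L_2$. J. Complexity, 2022.
8. A. Canatar, B. Bordelon, C. Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. Nature Communications, 2021.
9. J. Simon, M. Dickens, D. Karkada, M. DeWeese. The eigenlearning framework. TMLR, 2023.
10. M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. NeurIPS, 2020.
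11. M. Mutný, M. Dereziński, A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. AISTATS, 2020.
12. M. Dereziński, M. Warmuth. Unbiased estimates for linear regression via volume sampling. NeurIPS, 2017.
13. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
14. A. Chkifa, M. Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. SIAM J. Numer. Anal., 2024.
15. T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938, 2024.
16. J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
17. A. Belhadji, R. Bardenet, P. Chainais. Kernel interpolation with continuous volume sampling. ICML, 2020.
18. Q. Fang, J. Mou, L. Shi, M. Xu, R. Zhang. Kernel interpolation with continuous randomly pivoted Cholesky. arXiv:2612.40473.
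19. F. Narcowich, J. Ward, H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. Constr. Approx., 2006.
20. S. Hanneke, S. Moran, A. Shlimovich, A. Yehudayoff. Data selection for ERMs. COLT, 2025.
21. C. Cortes, M. Mohri, A. Talwalkar. On the impact of kernel approximation on learning accuracy. AISTATS, 2010.
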